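# Hartigan's Method: How Much Can Sorting the Data Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartigan's method for $k$-means usually needs fewer passes over the data than Lloyd's method needs iterations. This paper determines how large the saving can be for large samples, with $k$ and $d$ fixed and a generic start near a nondegenerate local optimum. The data come from finitely many regular densities and are sorted by source. Both methods stop after a constant times $\log n$ rounds, and both constants are identified. On unsorted data, Hartigan's method is faster by a factor strictly between 1 and 2. On sorted data it can be faster by a factor $d^{1-o(1)}$, already for two clusters in $\mathbb R^d$. A lower bound on the number of passes shows that the factor is always $O(kd\log kd)$, so for two clusters the exponent is exact.

## 1 Introduction

The $k$-means problem asks for a partition of $x_1,\dots,x_n\in\mathbb R^d$ into $k$ clusters minimizing the total squared distance from points to their cluster means. Lloyd's method sends every point to its nearest mean, and only then recomputes the means (Lloyd 1982). Hartigan's method visits the points in order, gives each the label minimizing the cost, and updates the means at once (Hartigan 1975). A pass of the latter uses as many distance computations as an iteration of the former.

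Telgarsky and Vattani (2010) proved that every local optimum of Hartigan's method is one of Lloyd's. They also found Hartigan's method to be faster: in 28 of the 30 settings in their Table 1, its mean number of passes is between 0.497 and 0.862 times Lloyd's mean number of iterations. They left this without analysis, and asked whether the method can be sped up.

Later work has treated the quality of the local optima (Slonim, Aharoni, and Crammer 2013; Lederman et al. 2026), worst-case and smoothed running time (Manthey and van Rhijn 2024), and fast implementations (Raff and Slawinski 2026; Pfeffer et al. 2026). None of these determines the ratio of passes to iterations, or its dependence on the order of the data.

A factor of two is familiar from other sequential methods. Gauss–Seidel converges twice as fast as Jacobi on consistently ordered systems (Young 1954), and Neal and Hinton (1998) observed a similar gain for incremental EM. This paper shows that two is the right ceiling for Hartigan's method on unsorted data, and that sorting raises the ceiling to roughly the dimension.

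Section 2 sets up the model and states Theorem 2.1, which gives the asymptotic number of rounds until exact termination for both methods. The two methods end at almost the same clustering. The ratio of their counts tends to a constant $S$, the *speedup*, which lies in $(1,2)$ for unsorted data.

Section 3 contains the main results. Theorem 3.1 shows $S=O(kd\log kd)$, however many sources there are. Theorem 3.2 constructs, for $k=2$ and all large $d$, sources with $S\ge d\,e^{-5\sqrt{\log d}}$. The idea is that the order of the data contributes an antisymmetric term to the dynamics, which can make the slowest direction converge as fast as the others. This kind of acceleration is known for diffusions (Hwang, Hwang-Ma, and Sheu 1993; Lelièvre, Nier, and Pavliotis 2013), where the antisymmetric term is chosen freely. Here it must come from an ordering. We obtain it from the logarithmic growth of triangular truncation (Kwapień and Pełczyński 1970), which Oswald (1994) used to show that Gauss–Seidel can be slow.

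Section 4 proves Theorem 2.1, and section 5 lists open problems.

## 2 Hartigan's Method on Large Samples

Fix $k\ge2$ and $d\ge1$, and let $D=kd$. There are $q$ *sources*, with densities $f_s$ and weights $\pi_s>0$ summing to one. Put $f=\sum_s\pi_sf_s$. The points are independent: the first $n_1$ come from $f_1$, the next $n_2$ from $f_2$, and so on, where $n_s=\pi_sn+O(\sqrt n)$.

Conditionally on the counts, this describes an i.i.d. sample from $f$ sorted by source, and our results carry over to such samples by conditioning. Unsorted data is the case $q=1$.

Let $c^*=(c_1^*,\dots,c_k^*)\in\mathbb R^D$ consist of distinct centers, such that the Voronoi cell of $c_j^*$ has $f$-mass $p_j>0$ and $f$-mean $c_j^*$. Write $|\cdot|$ for the Euclidean norm. Equip $\mathbb R^D$ with $\langle u,v\rangle=\sum_jp_j\,u_j\cdot v_j$ and the corresponding norm $\|\cdot\|$. Let $F_{jl}$ be the common face of cells $j$ and $l$, and $\sigma$ be surface measure. Define positive semidefinite operators $A_s$ by

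$$\langle v,A_sv\rangle=\sum_{j<l}\frac1{|c_j^*-c_l^*|}\int_{F_{jl}}\big((x-c_j^*)\cdot v_j-(x-c_l^*)\cdot v_l\big)^2f_s\,d\sigma .\tag{1}$$

Set $\bar A=\sum_s\pi_sA_s$ and $\lambda=\|\bar A\|$. Two assumptions are made throughout.

- *Regularity.* Each $f_s$ is bounded and has bounded support. It is continuous at Lebesgue-almost every point, and at $\sigma$-almost every point of each bisector of $c^*$.
- *Nondegeneracy.* $0<\lambda<1$.

The Hessian of the population cost at $c^*$ is $2(I-\bar A)$ (cf. Pollard 1982), so $\lambda<1$ says that $c^*$ is a nondegenerate local optimum. The condition $\lambda>0$ excludes the case where the density vanishes on all faces.

When Hartigan's method visits $x$, it chooses the cluster $C_j$ minimizing $w_j|x-\mu(C_j)|^2$, where $\mu(C_j)$ is the mean. The weight $w_j$ is $|C_j|/(|C_j|-1)$ for the current cluster of $x$, and $|C_j|/(|C_j|+1)$ for the others. The point moves only if the cost strictly decreases. Let $T_H$ count the passes, each in the order $x_1,\dots,x_n$, until a pass makes no move. Let $T_L$ count Lloyd's iterations until the clustering stops changing.

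### 2.1 Operator Formulation

Divide $[0,1]$ into consecutive intervals of lengths $\pi_s$, and let $A(t)=A_s$ on the $s$-th. For a bounded measurable $X:[0,1]\to\mathbb R^D$, define $UX$ by the Volterra equation

$$(UX)(t)=\int_0^tA(u)(UX)(u)\,du+\int_t^1A(u)X(u)\,du.\tag{2}$$

Think of $X(t)$ as the error in the centers a fraction $t$ of the way through one pass, and of $UX$ as the error during the next. The first integral accounts for the points already revisited, and the second for those still holding old labels.

In the supremum norm, $U$ maps the unit ball to a bounded, uniformly Lipschitz family, so it is compact. Let $\rho$ be its spectral radius. Lemma 2.2 and Theorem 3.1, whose proofs do not use the next theorem, show that $0<\rho<1$.

**Theorem 2.1.** *For every $v\in\mathbb R^D$ outside a union of two proper subspaces, there is $\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0)$, and start both methods from the Voronoi partition of $c^*+\delta v$. Then, in probability as $n\to\infty$,*

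$$\frac{T_L}{\log n}\to\frac1{\log(1/\lambda)},\qquad \frac{T_H}{\log n}\to\frac1{\log(1/\rho)}.$$

*Moreover, the number of points on which the two final clusterings differ is bounded in probability.*

The proof is in section 4. Accordingly, define the *speedup*

$$S=\frac{\log(1/\rho)}{\log(1/\lambda)},$$

which is the limit of $T_L/T_H$.

### 2.2 Determinant Formulation

For $z\in\mathbb C$, let $\Phi_z$ solve $\Phi_z'(t)=-zA(t)\Phi_z(t)$ with $\Phi_z(0)=I$. Define the entire functions

$$\Gamma(z)=I-(1+z)\int_0^1A(t)\Phi_z(t)\,dt=\frac{(1+z)\Phi_z(1)-I}{z},\qquad g(z)=\det\Gamma(z).$$

Expanding at zero,

$$\Gamma(z)=I-\bar A-z(\bar A-N)+O(|z|^2),\qquad N=\int_0^1\!\!\int_0^tA(t)A(u)\,du\,dt.\tag{3}$$

Note that $N+N^*=\bar A^2$. The order of the sources thus enters (3) only through the antisymmetric part of $N$.

**Lemma 2.2.**

1. *The nonzero eigenvalues of $U$ are the numbers $1/(1+z)$ with $g(z)=0$.*
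2. *Every nonzero root of $g$ has positive real part. This also holds when $\lambda=1$.*
3. *If $0<\rho'<\rho$, then some constant function $v$ has $\|U^mv\|\ne O(\rho'^m)$.*

Since $g(0)=\det(I-\bar A)>0$, parts 1 and 2 give $\rho<1$.

*Proof.* For part 1, note that $g(-1)=1$. By (2), $Ue=e/(1+z)$ is equivalent to

$$e'=-zAe,\qquad e(0)=(1+z)\int_0^1Ae.$$

This says $e=\Phi_ze(0)$ and $\Gamma(z)e(0)=0$.

For part 2, take such an $e\ne0$. Put $b=\int_0^1Ae$ and $Q=\int_0^1\langle e,Ae\rangle$. Then $e(0)=(1+z)b$ and $e(1)=b$, so $b\neq0$. Integrating the derivative of $\|e\|^2$ gives $\|e(0)\|^2-\|e(1)\|^2=2Q\operatorname{Re}z$, that is,

$$|z|^2\|b\|^2=2\,(Q-\|b\|^2)\operatorname{Re}z.$$

By Cauchy–Schwarz, $\|b\|^2\le\lambda Q\le Q$. Hence $z\ne0$ forces $\operatorname{Re}z>0$.

For part 3, suppose that $\|U^mv\|=O(\rho'^m)$ for every $v$. Take a root $z\neq 0$ with $|1+z|=1/\rho$. The series $E=\sum_{m\ge0}(1+z)^mU^{m+1}v$ converges and satisfies $E=U(v+(1+z)E)$. By (2), the function $Y=zE+v$ solves $Y'=-zAY$, and $E(0)=\bar Av+(1+z)E(1)$. Multiplying the last identity by $z$ and rearranging gives $\Gamma(z)Y(0)=(I-\bar A)v$. As $v$ is arbitrary, $\Gamma(z)$ is onto, contradicting $g(z)=0$. □

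### 2.3 Unsorted Data

**Corollary 2.3.** *If $q=1$, then $\rho=e^{-r}$, where $r>0$ solves $\lambda(e^r-1)=r$. In particular $1<S<2$, and $S\to2$ as $\lambda\to1$.*

*Proof.* Here $\Phi_z(1)=e^{-z\bar A}$. The roots of $g$ are therefore the nonzero solutions of $e^{\lambda_jz}=1+z$, where $\lambda_j$ is a positive eigenvalue of $\bar A$. One root is $z=e^r-1$. Every root satisfies

$$1=\Big|\lambda_j\int_0^1e^{\lambda_jzt}\,dt\Big|\le\lambda\int_0^1|1+z|^t\,dt,$$

which forces $|1+z|\ge e^r$. Thus $S=r/\log\frac{e^r-1}{r}$. The claims follow from $e^{r/2}<(e^r-1)/r<e^r$ and an expansion at $r=0$. □

The underlying recursion, in which the error is $\lambda$ times the average error over the last pass, also bounds the cyclic gradient method of Mokhtari, Gürbüzbalaban, and Ribeiro (2018).

For $\lambda=0.1,\ 0.5,\ 0.9$, the limit of $T_H/T_L$ is about $0.64,\ 0.55,\ 0.51$. These values resemble the measurements quoted in the introduction, although those experiments are not covered by our assumptions.

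## 3 Speedup Analysis

Sorting leaves $\bar A$, and hence Lloyd's method, unchanged. This section determines how far it can reduce $\rho$.

**Theorem 3.1.** *There is an absolute constant $C$ such that $\rho\ge\lambda^{CD\log D}$. Equivalently, $S\le C\,kd\log(kd)$.*

**Theorem 3.2.** *For $k=2$ and every sufficiently large $d$, there are continuous, compactly supported sources in $\mathbb R^d$ satisfying the assumptions of section 2, with*

$$S\ge d\,e^{-5\sqrt{\log d}}.$$

For two clusters, the supremum of $S$ over all models in $\mathbb R^d$ is therefore $d^{1+o(1)}$. By Corollary 2.3, shuffling the sample of Theorem 3.2 reduces the speedup to less than two. The example has $\lambda$ close to 1, and its parameters are chosen in the order $d$, then $\lambda$, then $n$.

### 3.1 A Lower Bound on the Number of Passes

The proof shows that $g$ changes too quickly at the origin to be free of roots on a large disc.

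*Proof of Theorem 3.1.* Let $\epsilon=1-\lambda$, $\tau=\epsilon/\lambda^2$, and $a=\operatorname{tr}\bar A$. Then $\int_0^1\|A(t)\|\,dt\le a\le D$. Let $\lambda_j$ be the eigenvalues of $\bar A$. By (3) and $N+N^*=\bar A^2$,

$$-\frac{g'(0)}{g(0)}=\sum_j\frac{\lambda_j-\lambda_j^2/2}{1-\lambda_j}=a+\sum_j\frac{\lambda_j^2}{2(1-\lambda_j)}\ge a+\frac1{2\tau}.\tag{4}$$

Next we bound the growth of $g$. If $\operatorname{Re}z\ge0$, each $\Phi_z(t)$ is a contraction. Hence $\|\Phi_z(t)-I\|\le a|z|$, and

$$\|\Gamma(z)-(I-\bar A)\|\le(a+a^2)|z|.$$

If $\operatorname{Re}z\le0$, each $\Phi_z(t)^{-1}$ is a contraction. Hence

$$\Phi_z(1)^{-1}\Gamma(z)=I-\int_0^1\Phi_z(t)^{-1}A(t)\,dt$$

is within $a^2|z|$ of $I-\bar A$. Since $\det\Phi_z(1)=e^{-az}$ and $\|(I-\bar A)^{-1}\|=1/\epsilon$, in both cases

$$\log\Big|\frac{g(z)}{g(0)}\Big|\le a\max(0,-\operatorname{Re}z)+\omega(|z|),\qquad \omega(x)=D\log\Big(1+\frac{2D^2x}{\epsilon}\Big).\tag{5}$$

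Let $x>0$ and $R=x(2+16D\tau)$, and suppose that $g$ has no root with $|z|\le R$. Then $h=\log(g/g(0))$ is holomorphic on this disc, with $h(0)=0$ and $\operatorname{Re}h\le M:=aR+\omega(R)$. By Carathéodory's inequality, its $j$-th Taylor coefficient has modulus at most $2M/R^j$. Evaluating at $-x$ and using (4) and (5),

$$x\Big(a+\frac1{2\tau}\Big)-\frac{4Mx^2}{R^2}\le\operatorname{Re}h(-x)\le ax+\omega(x).$$

Concavity of $\omega$ gives $4\omega(R)x^2/R^2\le2\omega(x)$, and the choice of $R$ gives $4ax^2/R\le x/(4\tau)$. Therefore $x\le12\tau\omega(x)$. Writing $x=\tau Dy$, this reads

$$y\le12\log(1+2D^3y/\lambda^2).$$

This fails for $y=C_0\log(D/\lambda)$, with $C_0$ a large absolute constant. For that $y$, then, $g$ has a root with $|z|\le R$, and Lemma 2.2 gives

$$\log(1/\rho)\le\log(1+R)\le\log\big(1+2C_0\tau D\log(D/\lambda)\big)+\log(1+8D\tau).$$

If $\lambda\ge1/2$, then $\tau\le4\log(1/\lambda)$, and the right side is $O(D\log D\cdot\log(1/\lambda))$. If $\lambda<1/2$, it is $O(\log D+\log(1/\lambda))$, which also suffices. □

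### 3.2 A Fast Ordering

First, the geometry of two clusters places no restriction on the matrices.

**Lemma 3.3.** *Let $k=2$ and $d\ge2$. For any positive definite $d\times d$ matrices $M_1,\dots,M_q$, there are continuous, compactly supported sources and a vector $c^*$ such that, in a common orthonormal basis, $A_s=M_s\oplus0$.*

*Proof.* Write points as $(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $c_1^*=(-1,0)$ and $c_2^*=(1,0)$. Each source will give both halfspaces mass $1/2$, with these means.

Let $J$ be the reflection $(u,y)\mapsto(-u,y)$. The vectors $w=(v_1-Jv_2)/2$ and $(v_1+Jv_2)/2$ are orthonormal coordinates for $v\in\mathbb R^{2d}$. In these coordinates, (1) becomes

$$\langle v,A_sv\rangle=2\int\big((1,y)\cdot w\big)^2f_s(0,y)\,dy.$$

Write

$$M_s=b\begin{pmatrix}1&\bar y^\top\\ \bar y&\Sigma+\bar y\bar y^\top\end{pmatrix},$$

where $b>0$ and $\Sigma$ is positive definite. Choose a continuous, compactly supported density $\varphi$ with mean $\bar y$ and covariance $\Sigma$. For small $h>0$, set

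$$f_s(u,y)=\frac b2\,\varphi(y)\Big(1-\frac{|u|}h\Big)_++\Big(\frac12-\frac{bh}4\Big)\big(\chi(u,y)+\chi(-u,y)\big).$$

Here $\chi$ is a continuous density with compact support in $\{u>0\}$, whose mean is chosen so that the right half of $f_s$ has mean $(1,0)$. This is possible because the required mean tends to $(1,0)$ as $h\to0$. □

The zero block does not affect $g$ or $\lambda$, so we now work with $d\times d$ matrices.

Call $B$ an *ordering* if it is a step function on $[0,1]$ with real positive definite values and $\int_0^1B=I$. Let $N_B=\int_0^1\int_0^tB(t)B(u)\,du\,dt$. Then $N_B^\top=\frac12I+K_B$, with $K_B$ antisymmetric. The next lemma shows that any antisymmetric matrix can occur as a block of $K_B$.

**Lemma 3.4.** *Let $\kappa>0$ and $\nu=\lceil e^{2\pi\kappa}\rceil$. Let $K$ be a real antisymmetric matrix of even size $m$, with $\|K\|\le\kappa$. For every $d\ge m\nu$, there is an ordering in dimension $d$ with $K_B=K\oplus K'$ and $\|K'\|\le\kappa$.*

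*Proof.* On $\mathbb C^\nu$, take $B(t)=b(t)b(t)^*$, where $b(t)=(e^{2\pi ijt})_{j=0}^{\nu-1}$. Then $\int_0^1B=I$, and the top left entry of $N_B$ is

$$\sum_{j=0}^{\nu-1}\int_0^1(1-t)e^{-2\pi ijt}\,dt=\frac12+\frac1{2\pi i}\sum_{j=1}^{\nu-1}\frac1j.$$

Identifying $\mathbb C^\nu$ with $\mathbb R^{2\nu}$, we get a positive semidefinite $B$ with $\|K_B\|>(\log\nu)/(2\pi)\ge\kappa$.

Replacing $B$ by its averages over a fine partition makes it a step function and preserves this strict inequality. For $\theta\in[0,1)$, the function $(1-\theta)I+\theta B$ is an ordering. By continuity, the norm of its antisymmetric part takes every value $\kappa'\in[0,\kappa]$. That antisymmetric part is then orthogonally similar to the direct sum of $\left(\begin{smallmatrix}0&\kappa'\\-\kappa'&0\end{smallmatrix}\right)$ and a block of norm at most $\kappa'$.

The matrix $K$ is orthogonally similar to a direct sum of $m/2$ such $2\times2$ blocks. Take the direct sum of the corresponding orderings, pad it with an identity block, and change basis. □

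It remains to choose $K$. We want a triangular matrix with unit diagonal, large norm, and numerical range in a moderate sector. A discrete fractional integral has all these properties.

*Proof of Theorem 3.2.* Set

$$\beta=(\log d)^{-1/2},\qquad\kappa=\frac1{\pi\beta},\qquad\nu=\lceil e^{2/\beta}\rceil,$$

and let $m$ be the largest even integer at most $d/\nu$. Write $(1-\zeta)^{-(1-\beta)}=\sum_ja_j\zeta^j$, so that $a_j=\prod_{i=1}^j(1-\beta/i)$. Let $G$ be the $m\times m$ lower triangular matrix with entries $G_{ij}=a_{i-j}$, and let $W=G+G^\top$.

For $u\in\mathbb C^m$, the number $u^*Gu$ is the average of $(1-\zeta)^{-(1-\beta)}|\sum_ju_j\zeta^j|^2$ over the unit circle. The first factor is integrable, and its argument is at most $(1-\beta)\pi/2$ in absolute value. Hence $W$ is positive definite, and

$$|\operatorname{Im}u^*Gu|\le\cot(\beta\pi/2)\operatorname{Re}u^*Gu\le2\kappa\operatorname{Re}u^*Gu.$$

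It follows that $W^{-1/2}GW^{-1/2}=\frac12I+K$, where $K$ is antisymmetric and $\|K\|\le\kappa$.

The $a_j$ decrease, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Testing $W$ on the all-ones vector therefore gives, for large $d$,

$$\|W\|\ge m\,a_{m-1}\ge m(em)^{-2\beta}\ge\tfrac12\,d\,e^{-4\sqrt{\log d}}.\tag{6}$$

Let $B$ be the ordering which Lemma 3.4 gives for $K$, and put $H=W^{-1}\oplus(1+2\kappa^2)I$. We claim that every eigenvalue of $(N_B^\top)^{-1}H$ has real part at least 1.

- On the first block, this matrix is $W^{1/2}G^{-1}W^{-1/2}$, whose eigenvalues all equal 1.
- On the second block, its eigenvalues have the form $(1+2\kappa^2)/(\frac12+it)$ with $|t|\le\kappa$, and these have real part at least 1.

For small $\epsilon>0$, use Lemma 3.3 to realize

$$A(t)=(I-\epsilon H)^{1/2}B(t)(I-\epsilon H)^{1/2},$$

with one source for each step of $B$. Then $\bar A=I-\epsilon H$, so $0<\lambda<1$. The smallest eigenvalue of $H$ is at most $1/\|W\|$, so as $\epsilon\to0$,

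$$\log(1/\lambda)\le(1+o(1))\,\epsilon/\|W\|.\tag{7}$$

We now show that $\log(1/\rho)\ge(1-o(1))\epsilon$. Otherwise there are $\gamma<1$ and a sequence $\epsilon\to0$ with roots $z_\epsilon$ satisfying $|1+z_\epsilon|\le1+\gamma\epsilon$. Any limit point of $z_\epsilon$ is a root $z$ of the determinant for $\epsilon=0$, and satisfies $|1+z|\le1$. By part 2 of Lemma 2.2, $z=0$. Thus $z_\epsilon\to0$, and (3) gives

$$\Gamma(z_\epsilon)=\epsilon H-z_\epsilon N_B^\top+o(|z_\epsilon|).$$

Apply this to a unit null vector of $\Gamma(z_\epsilon)$. Since $N_B^\top$ is invertible, $z_\epsilon=O(\epsilon)$, and every limit point of $z_\epsilon/\epsilon$ is an eigenvalue of $(N_B^\top)^{-1}H$. Hence $|1+z_\epsilon|\ge1+(1-o(1))\epsilon$, a contradiction.

Together with (7), this gives $S\ge(1-o(1))\|W\|$. Fix a small $\epsilon$ and apply (6). □

## 4 Sample Performance

This section proves Theorem 2.1. Both methods terminate only when the error reaches order $1/n$, far below the sampling error $n^{-1/2}$. We therefore measure errors from a fixed point of the sample, and show that (2) stays accurate at every scale down to a constant times $1/n$.

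Constants $C$, and those in $O(\cdot)$, depend only on the model unless stated otherwise. Let $\ell_c(x)$ be the index of the center in $c$ nearest to $x$, with ties going to the lowest index. Call $x$ *$h$-ambiguous for $c$* if its two smallest distances to the centers differ by at most $h$. For $c,c'$ near $c^*$ and $x$ in the supports, the following hold.

- **(P1)** A sample point is $h$-ambiguous for $c$ with probability $O(h)$, since such points lie within $O(h)$ of a bisector.
- **(P2)** A point which is $h$-ambiguous for $c$ is $(h+C\|c-c'\|)$-ambiguous for $c'$. If $\ell_c(x)\ne\ell_{c'}(x)$, then $x$ is $C\|c-c'\|$-ambiguous for both.

By these facts and the law of large numbers, the cells of any centers within $o(1)$ of $c^*$ contain $(p_j+o(1))n$ points.

Let $\psi(x,j)\in\mathbb R^D$ have $j$-th block $(x-c_j^*)/p_j$ and all other blocks zero. Put $\psi_c(x)=\psi(x,\ell_c(x))$.

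**Lemma 4.1.** *As $c,c'\to c^*$, we have $\int(\psi_c-\psi_{c'})f_s=A_s(c-c')+o(\|c-c'\|)$.*

*Proof.* It suffices to consider sequences with $(c-c')/\|c-c'\|\to v$. Fix $j<l$. On bounded sets, the bisector of $c_j$ and $c_l$ is a graph over the bisector of $c_j^*$ and $c_l^*$. Its height over $y$, measured toward $c_l^*$, is smooth in $(y,c)$. The derivative of this height at $c^*$ in direction $v$ is

$$\eta_{jl}(y)=\frac{(y-c_j^*)\cdot v_j-(y-c_l^*)\cdot v_l}{|c_j^*-c_l^*|}.$$

Points exchanging labels $j$ and $l$ lie between the graphs for $c$ and $c'$. For almost every $y$, the density is continuous at $y$ and no third center is tied with $c_j^*$. For such $y$, eventually the whole segment between the graphs exchanges these labels if $y\in F_{jl}$, and none of it does otherwise.

By dominated convergence, the integral in the statement, divided by $\|c-c'\|$, tends to

$$\sum_{j<l}\int_{F_{jl}}\big(\psi(y,j)-\psi(y,l)\big)\,\eta_{jl}(y)\,f_s\,d\sigma.$$

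By (1), this is $A_sv$. □

### 4.1 Regularity at All Scales

Given $\eta\in(0,1)$, split the indices into $O(1/\eta)$ intervals, called *blocks*. Each block lies within one source and has at most $\eta n$ elements.

Call a set of center vectors *$r$-regular* if the following hold for all $c,c'$ in the set, every block $I$ with source $s$, and every $h\in[\eta r,r]$.

- **(R1)** At most $C\eta nh$ points of $I$ are $h$-ambiguous for $c$.
- **(R2)** $\big\|\sum_{i\in I}(\psi_c(x_i)-\psi_{c'}(x_i))-|I|A_s(c-c')\big\|\le C\eta^2nr$.

Let $\hat c$ be the centers at which Lloyd's method stops when started from $c^*$. Write $\mathcal B(c,r)$ for a closed ball.

**Lemma 4.2.** *We have $\|\hat c-c^*\|=O_P(n^{-1/2})$. For each $\eta$ there is $\bar r>0$ such that, for each $\beta>0$, there is $K$ with the following property. For large $n$, with probability at least $1-\beta$, the ball $\mathcal B(\hat c,r)$ is $r$-regular for every $r\in[K/n,\bar r]$ with $nr$ a power of two.*

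*Proof.* *A fixed ball.* Let $\tilde c$ be deterministic, with $\|\tilde c-c^*\|\le\bar r$, and let $r\le\bar r$. We claim that for $\bar r$ small in terms of $\eta$,

$$\Pr[\mathcal B(\tilde c,2r)\text{ is not $r$-regular}]\le C_\eta/(nr).\tag{8}$$

Take an $\eta r$-net of the ball, and let $h$ range over the multiples of $\eta r$ up to $Cr$. The number of cases depends only on $\eta$ and the model. By (P1), (P2) and Lemma 4.1, the counts in (R1) have mean $O(\eta nh)$, the vectors in (R2) have mean $O(\eta^2nr)$, and all have variance $O(\eta nr)$.

By Chebyshev's inequality, all are within $\eta^2nr$ of their means, except with probability $C_\eta/(nr)$. Passing from a net point to a nearby $c$ changes only the labels of $O(\eta r)$-ambiguous points, of which each block has $O(\eta^2nr)$. With (P2), this proves (8).

*Location of $\hat c$.* Apply (8) at $c^*$, with $r=M/\sqrt n$ and a small fixed $\eta$. Note that $\sum_i\psi_{c^*}(x_i)=O_P(\sqrt n)$. Summing (R2) over the blocks, a Lloyd iteration sends each $c\in\mathcal B(c^*,r)$ to centers $c^+$ with

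$$\|c^+-c^*\|\le(1+o(1))\,\Big\|\frac1n\sum_i\psi_c(x_i)\Big\|\le(\lambda+O(\eta))\,r+O_P(n^{-1/2}).$$

So with probability as close to one as desired, for large $M$, the ball is mapped into itself and contains $\hat c$. Fix $M$ so that this fails with probability at most $\beta/3$.

*The random ball.* For each $r$, cover $\mathcal B(c^*,M/\sqrt n)$ by deterministic balls $\mathcal B(\tilde c,r)$ centered in it. Call $\tilde c$ *bad* if $\mathcal B(\tilde c,2r)$ is not $r$-regular. It suffices to bound the probability that $\hat c\in\mathcal B(\tilde c,r)$ for a bad $\tilde c$.

If $r\ge n^{-1/2}$, then $O(M^D)$ balls suffice, and (8) bounds this probability by $C_\eta M^D/(nr)$.

If $r<n^{-1/2}$, we use $O((M/(r\sqrt n))^D)$ balls, and exploit the randomness of the points far from the faces. For each $j$, choose a closed cube $Q_j$ in the interior of cell $j$ of $c^*$, on which some source density is bounded below by a positive constant. Write that density as a mixture having the uniform law on $Q_j$ as a component. Let $\mathcal F$ reveal which points come from each uniform component, together with the positions of all other points. Outside one $\mathcal F$-measurable event of probability $o(1)$, each cube receives $\Omega(n)$ uniform points.

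Let $\Psi(c)\in\mathbb R^D$ have $j$-th block $\sum_{i:\ell_c(x_i)=j}(x_i-c_j)$, so that $\Psi(\hat c)=0$. A sum of $t$ independent uniform variables on a fixed interval has density $O(t^{-1/2})$. So given $\mathcal F$, and outside the exceptional event, $\Psi(\tilde c)$ has density $O(n^{-D/2})$.

Let $Z$ count the points that are $Cr$-ambiguous for $\tilde c$. If $\hat c\in\mathcal B(\tilde c,r)$, then

$$\|\Psi(\tilde c)\|=\|\Psi(\tilde c)-\Psi(\hat c)\|\le C(nr+Z).$$

For large $n$, points in the cubes affect neither $Z$ nor badness, so both are determined by $\mathcal F$. Also $\mathbb EZ^{2D}=O((nr)^{2D})$, by (P1) and $nr\ge1$. By Cauchy–Schwarz and (8), each $\tilde c$ thus contributes probability at most

$$Cn^{-D/2}\,\mathbb E\big[(nr+Z)^D\,\mathbf 1_{\tilde c\text{ bad}}\big]\le C_\eta\,(r\sqrt n)^D(nr)^{-1/2}.$$

The total for scale $r$ is at most $C_\eta M^D(nr)^{-1/2}$ in both cases. Summing over the powers of two $nr\ge K$ gives $O(C_\eta M^DK^{-1/2})$, which is below $\beta/3$ for large $K$. □

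### 4.2 A Single Pass

Let $c^0=c^*+\delta v$ be the starting centers, and put $X_{-1}=X_0\equiv c^0-\hat c$. For $m\ge1$ and $t\in(\frac{i-1}n,\frac in]$, let $\hat c+X_m(t)$ be the means when $x_i$ is visited in pass $m$. At $t=0$, use the value for $i=1$. Passes formally continue after termination.

Call a pass *balanced* if each cluster $j$ has at least $p_jn/2$ points throughout it. For Lloyd's method, let $\hat c+X_m$ be the $m$-th iterate from $c^0$, and read $\bar A$ for $U$.

**Lemma 4.3.** *For each $\theta>0$ there is $\bar s>0$ such that, for each $\beta>0$, there is $K$ with the following property. For large $n$, with probability at least $1-\beta$, for all $m\ge0$: if passes $1,\dots,m$ are balanced and*

$$s_m:=\max(\|X_{m-1}\|,\|X_m\|,K/n)\le\bar s,$$

*then pass $m+1$ is balanced and $\|X_{m+1}-UX_m\|\le\theta s_m$. The same estimate holds for Lloyd's method, without the balance condition.*

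*Proof.* We choose large constants $C_1$ and then $\Lambda$, depending only on the model. We then choose $\eta$ small, $\bar s$ small, and $K\ge1/\eta$ large. Work on the event of Lemma 4.2, and take $r\in[\Lambda s_m,2\Lambda s_m]$ with $nr$ a power of two. Put $\hat y_i=\ell_{\hat c}(x_i)$.

Suppose that a labeling $y$ differs from $\hat y$ only at points which are $r$-ambiguous for $\hat c$. By (R1) there are $O(nr)$ of these, so cluster $j$ has size $(1+O(\eta))p_jn$. Since $\hat c$ is a fixed point, the mean of this cluster satisfies

$$\mu_j-\hat c_j=\frac1{|C_j|}\sum_i\big(\mathbf 1[y_i=j]-\mathbf 1[\hat y_i=j]\big)(x_i-\hat c_j).$$

Hence

$$\mu-\hat c=\frac1n\sum_i\big(\psi(x_i,y_i)-\psi(x_i,\hat y_i)\big)+O(\eta r).\tag{9}$$

For Lloyd's method, (9) and (R2) give $X_{m+1}=\bar AX_m+O(\eta r)$, as required.

For Hartigan's method, the weights $w_j$ are $1+O(1/n)$ while the clusters are balanced. A visited point thus receives the label of its nearest mean, unless it is $C/n$-ambiguous for the current means. Each move shifts the means by $O(1/n)$.

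We prove by induction on $i$ that $\|X_{m+1}\|\le r/C_1$ at the visit to $x_i$. Assume this for the earlier visits of the pass. By (P2), every label given in passes $m-1$ and $m$, or so far in pass $m+1$, agrees with $\hat y$ unless the point is $r$-ambiguous for $\hat c$. Here passes $-1$ and $0$ are understood to give the initial labels. So balance is maintained, and (9) applies.

Each block contains $O(\eta nr)$ such ambiguous points, and only these can move. Therefore $X_m$, and $X_{m+1}$ so far, vary by $O(\eta r)$ within each block.

Consider a block $I$ other than the one containing $i$. Let $c$ be the means at the start of its most recent traversal, or $c^0$ if there has been none. Its labels agree with $\ell_c$, except at points that are $O(\eta r)$-ambiguous for $c$. By (R1) these number $O(\eta^2nr)$. By (R2), the block contributes

$$\frac{|I|}nA_s(c-\hat c)+O(\eta^2r)$$

to (9). The block containing $i$ contributes $O(\eta r)$. Summing over the $O(1/\eta)$ blocks, and using $n_s/n\to\pi_s$, we get for $t\in(\frac{i-1}n,\frac in]$

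$$X_{m+1}(t)=\int_0^{(i-1)/n}A(u)X_{m+1}(u)\,du+\int_t^1A(u)X_m(u)\,du+O(\eta r).$$

Subtracting (2) and applying Grönwall's inequality gives $\|X_{m+1}(t)-(UX_m)(t)\|=O(\eta r)$. Thus $\|X_{m+1}(t)\|\le\|U\|s_m+O(\eta r)$. This is at most $r/C_1$ when $\Lambda\ge2C_1(1+\|U\|)$ and $\eta$ is small, which closes the induction. Finally, $O(\eta r)\le\theta s_m$ for small $\eta$. □

### 4.3 Termination

*Proof of Theorem 2.1.* We treat Hartigan's method. For Lloyd's, replace $U$ and $\rho$ by $\bar A$ and $\lambda$.

Let $P$ be the spectral projection of $U$ onto the eigenvalues of modulus $\rho$. It has finite rank. By part 3 of Lemma 2.2, the constant functions $v$ with $Pv=0$ form a proper subspace. For Lloyd's method, this subspace is the orthogonal complement of the top eigenspace. Take $v$ outside both subspaces. Constants below may also depend on $v$.

Choose $0<\rho_0<\rho_1<\rho<\rho_2<1$, with $\rho_0$ above the spectral radius of $U(I-P)$. There is an equivalent norm $[\,\cdot\,]$ with $[X]=\max([PX],[X-PX])$ and

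$$\rho_1[PX]\le[UPX]\le\rho_2[PX],\qquad[U(X-PX)]\le\rho_0[X-PX].$$

On the range of $P$, it comes from a rescaled real Jordan basis. On the kernel, it is $\sup_m\rho_0^{-m}\|U^mX\|$.

Put $b_m=[PX_m]$, and choose $\gamma\in(0,1)$ with $[Pv]>\gamma[v]$. Apply Lemma 4.3 with a small constant $\theta$, and choose $\delta_0$ so that $[X_0]$ is a sufficiently small multiple of $\bar s$. Neither choice depends on the failure probability $\beta$. Let $m^*$ be the first $m$ with $b_m<K/n$.

We claim that for $m\le m^*$,

$$[X_m]\le b_m/\gamma\qquad\text{and}\qquad b_m\ge\rho_0b_{m-1}.\tag{10}$$

For $m=0$, this holds with probability tending to one, since $X_0\to\delta v$. Suppose it holds up to some $m<m^*$. Then $s_m=O(b_m)$, so $[X_{m+1}-UX_m]\le C\theta b_m$. It follows that

$$(\rho_1-C\theta)b_m\le b_{m+1}\le(\rho_2+C\theta)b_m,\qquad[X_{m+1}-PX_{m+1}]\le(\rho_0/\gamma+C\theta)b_m.$$

For small $\theta$, this gives (10) for $m+1$. It also shows that $b_m$ decreases geometrically, so Lemma 4.3 continues to apply.

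Next we determine $m^*$. Given $\zeta>0$, choose another norm on the range of $P$, in which $U$ multiplies lengths by a factor between $\rho e^{-\zeta}$ and $\rho e^\zeta$. Apply Lemma 4.3 again, with $\theta$ small in terms of $\zeta$. Since $b_m$ decreases geometrically, this second application covers all $m<m^*$, apart from a bounded number at each end. For these $m$, by (10), the new norm of $PX_m$ is multiplied by a factor between $\rho e^{-2\zeta}$ and $\rho e^{2\zeta}$. As $b_0=\Theta(1)$ and $b_{m^*}=\Theta(1/n)$,

$$m^*=(1+O(\zeta))\,\frac{\log n}{\log(1/\rho)}+O(1).$$

Here and below, bounded terms may depend on $\delta$, $\zeta$ and $\beta$, but not on $n$.

After termination $X_m$ no longer changes, whereas $b_m$ strictly decreases until $m^*$. Hence $T_H\ge m^*-1$.

For the reverse inequality, note that $[UX]\le\rho_2[X]$. Lemma 4.3 thus gives

$$[X_{m+1}]\le(\rho_2+C\theta)\max([X_m],[X_{m-1}],K/n).$$

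With (10), this shows that $\|X_m\|=O(K/n)$ for all $m\ge m^*$. From then on, every label agrees with $\hat y$, except at points which are $O(K/n)$-ambiguous for $\hat c$. By (R1) there are $O(K)$ such points, so only $k^{O(K)}$ clusterings can occur. The cost strictly decreases until termination, so none of them recurs. Therefore $T_H\le m^*+O(1)$.

Since $\zeta$ and $\beta$ are arbitrary, the two limits follow. Both final labelings are within $O(K)$ points of $\hat y$, which proves the last claim. □

## 5 Open Problems

For two clusters in the regime studied here, the best speedup is 2 in the limit on unsorted data, and $d^{1+o(1)}$ on sorted data. Several questions remain.

First, Theorems 3.1 and 3.2 differ by a factor $e^{O(\sqrt{\log d})}$. Is a speedup of order $d$ possible? Can the speedup also grow with $k$ in a fixed dimension?

Second, the example takes $\lambda$ close to 1 and then $n$ large, with no quantitative bounds. How much of the effect survives when $n$ is polynomial in $d$?

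Third, Theorem 3.1 concerns one order, determined by a finite-valued key and reused in every pass. Does a similar bound hold when the order may change adaptively between passes?

Finally, the sources in Theorem 3.2 were designed together with their order. Given an arbitrary data set, can an order with speedup greater than two be found efficiently, when one exists?
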